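\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\defeq}{\mathrel{:=}}
\DeclareMathOperator{\sinc}{sinc}

\title{\textbf{Exact \(L_p\)--\(L_q\) Khintchine Constants in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}

\begin{abstract}
Let \(C_{p,q,N}\) be the largest ratio of the \(L_p\) norm to the \(L_q\) norm
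of a Rademacher sum with \(N\) terms.  For every real \(p\ge4\), we find all
exponents \(0<q<p\) for which equal coefficients are extremal in every
dimension: they are \(q=2\) and \(3\le q<p\).  In these cases the extremizer is
unique up to signs and scaling, and \(C_{p,q,N}\) is an explicit quotient of
binomial moments.  This was known for \(q=2\) and, by a recent theorem of Gao
and Qian, for \(q=4\) and \(p\ge5\).  The formula follows from a monotonicity
principle: truncating the largest coefficients strictly increases the ratio of
the two norms.  The proof combines an induction in the exponent with an
anti-concentration estimate.  For the remaining values of \(q\), the lattice
structure of the binomial law makes equal coefficients suboptimal in all large
dimensions of one parity.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Throughout, \(\eps,\eps_1,\eps_2,\ldots\) are independent uniform random signs,
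\(G\) is a standard Gaussian variable, and
\[
S(a)\defeq\sum_{i=1}^N a_i\eps_i,\qquad
S_N\defeq\sum_{i=1}^N\eps_i,\qquad
\norm X_r\defeq(\E\abs X^r)^{1/r},\qquad
\mu_r\defeq\E\abs G^r.
\]
For \(0<q<p\), the best constant in the Khintchine inequality with \(N\) terms is
\[
C_{p,q,N}\defeq\max_{a\in\R^N\setminus\{0\}}\rho_{p,q}(a),
\qquad
\rho_{p,q}(a)\defeq\frac{\norm{S(a)}_p}{\norm{S(a)}_q}.
\]
A nonzero vector is \emph{flat} if all its coordinates have the same modulus.
We ask when flat vectors attain this maximum.

Most work on these constants concerns their supremum over \(N\).  When one
exponent equals \(2\), the supremum was found in full by Haagerup
\cite{Haagerup}, after work of Whittle \cite{Whittle} and Szarek \cite{Szarek},
among others.  It equals \(\norm G_p/\norm G_q\) when \(p\) and \(q\) are even
integers, by a theorem of Nayar and Oleszkiewicz \cite{NO}, and when \(q=4\), by
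a theorem of Bara\'nski, Murawski, Nayar, and Oleszkiewicz \cite{BMNO}.

In fixed dimension, the optimality of flat vectors has been established for two
values of \(q\).  For \(q=2\) and \(p\ge3\), it follows from the Schur concavity
of \(\E\abs{S(a)}^p\) in the squared coefficients, due to Eaton \cite{Eaton} and
Komorowski \cite{Komorowski}; see \cite{Jakimiuk,ChavezSheng} for related
stability estimates.  For \(q=4\) and \(p\ge5\), the problem was reduced in
\cite{BMNO} to the vectors \((x,1,\ldots,1)\) with \(x\ge1\).  Gao and Qian
\cite{GaoQian} then showed that the ratio decreases in \(x\), which confirmed the
conjecture of \cite{BMNO} that \(x=1\) is optimal.

Both arguments optimize over sets on which the \(q\)-th moment is fixed.  This is
possible because the second and fourth moments are functions of
\(\sum_i a_i^2\) and \(\sum_i a_i^4\).  There is no such description for a general
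real \(q\).  We compare the gradients of the two norms instead.

\subsection{Main results}

\begin{theorem}[Finite-dimensional \(L_p\)--\(L_q\) constants]\label{thm:main}
Let \(p\ge4\) and \(0<q<p\) be real.  The identity
\begin{equation}\label{eq:main}
C_{p,q,N}=\frac{\norm{S_N}_p}{\norm{S_N}_q}
=\frac{\Bigl(2^{-N}\sum_{k=0}^N\binom Nk\abs{N-2k}^p\Bigr)^{1/p}}
      {\Bigl(2^{-N}\sum_{k=0}^N\binom Nk\abs{N-2k}^q\Bigr)^{1/q}}
\end{equation}
holds for every \(N\ge1\) if and only if \(q=2\) or \(q\ge3\).  In these cases the
flat vectors are the only maximizers.  If \(0<q<2\), then \eqref{eq:main} fails
for all large odd \(N\).  If \(2<q<3\), it fails for all large even \(N\).
\end{theorem}

Call a pair \((p,q)\) \emph{admissible} if \(p\ge4\) and \(q\in\{2\}\cup[3,p)\).
For admissible pairs, every vector can be deformed into a flat one while the ratio
increases.  Write \(a\wedge\tau\) for the vector with coordinates
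\(\min\{a_i,\tau\}\).

\begin{theorem}[Truncation principle]\label{thm:truncation}
Let \((p,q)\) be admissible and let \(a\in(0,\infty)^N\).  Then
\[
\tau\longmapsto\rho_{p,q}(a\wedge\tau)
\quad\text{is strictly decreasing on }\bigl[\min_i a_i,\,\max_i a_i\bigr].
\]
Moreover, \(\norm{S_N}_p/\norm{S_N}_q\) is strictly increasing in \(N\).
\end{theorem}

The monotonicity theorem of Gao and Qian is the case \(q=4\), \(p\ge5\),
\(a=(x,1,\ldots,1)\).  Letting \(N\to\infty\) also gives the sharp dimension-free
constant for every admissible pair, since
\[
\rho_{p,q}(a)\le\frac{\norm{S_N}_p}{\norm{S_N}_q}
\;\nearrow\;\frac{\norm G_p}{\norm G_q}.
\]

Theorem~\ref{thm:truncation} rests on an inequality for shifted moments.  For a
finite Rademacher sum \(R=\sum_i d_i\eps_i\), possibly zero, put
\[
J_p(c)\defeq\E\bigl[(R+c)\abs{R+c}^{p-2}\bigr].
\]

\begin{theorem}[Quotients of shifted moments]\label{thm:quotient}
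Let \(u>v>0\).  Then
\begin{equation}\label{eq:quotient}
\frac{J_p(u)}{J_q(u)}>\frac{J_p(v)}{J_q(v)}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] \(p>q\ge22/5\);
\item[(ii)] \((p,q)\) is admissible and \(\abs{d_i}\le(u+v)/2\) for every \(i\).
\end{enumerate}
\end{theorem}

The idea of studying this quotient comes from \cite{GaoQian}.  There
\eqref{eq:quotient} is proved for \(R=S_n\), \(q=4\), and \(p\ge5\), using the fact
that \(J_4\) is a cubic polynomial.  The condition in (ii) cannot be dropped
(Remark~\ref{rem:condition}), but it holds automatically when a coefficient is
compared with the largest one.

Finally, the hypothesis \(p\ge4\) cannot be weakened to \(p>3\).

\begin{proposition}\label{prop:seven-halves}
If \(3<p<7/2\), then for all large even \(N\) the flat vector is not a local
maximizer of \(\rho_{p,3}\) on \(\R^N\setminus\{0\}\).
\end{proposition}

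\subsection{Proof architecture}

Section~\ref{sec:reduction} derives the truncation principle from
Theorem~\ref{thm:quotient} and Euler's identity.  It also restates
\eqref{eq:quotient} in terms of a single function \(Q(r)\), evaluated at
\(r=p-2\) and \(r=q-2\).  Section~\ref{sec:induction} shows that \(Q\) increases
for \(r\ge12/5\).  The tool is a bound on logarithmic derivatives of moments, which
a Wronskian identity carries from one exponent to that exponent plus two.
Section~\ref{sec:smoothing} treats \(1\le r\le12/5\).  There the condition in (ii)
provides enough smoothing to bound a density, and what remains is a moment
problem.  Section~\ref{sec:lattice} contains the counterexamples and completes the
proof of Theorem~\ref{thm:main}.  The one-variable estimates are collected in
Appendix~\ref{app:scalar}.  The only substantial result that we quote is
Haagerup's inequality \eqref{eq:haagerup}.

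\subsection{Statement of AI use}

The proofs and the text were produced by an AI system.  No step relies on a
computer search, and all numerical constants are values of elementary expressions.

\section{From shifted moments to the flat vector}\label{sec:reduction}

\subsection{Two identities}

Let \(U\) be uniform on \([-1,1]\) and independent of the signs.  Since \(R\) is
symmetric, \(J_p\) is odd, and for \(p\ge2\) and \(c>0\),
\[
J_p(c)=\frac{J_p(c)-J_p(-c)}2=(p-1)\,c\,\E\abs{R+cU}^{p-2}>0.
\]
For fixed \(R\) and \(u>v>0\), define
\begin{equation}\label{eq:Q}
Q(r)\defeq\frac{\E\abs{R+uU}^r}{\E\abs{R+vU}^r},\qquad r\ge0.
\end{equation}
Then \(J_p(u)/J_p(v)=(u/v)Q(p-2)\), so \eqref{eq:quotient} is equivalent to
\begin{equation}\label{eq:Q-goal}
Q(p-2)>Q(q-2).
\end{equation}

Next, let \(S=S(a)\) and \(R_i=S-a_i\eps_i\).  For \(f\in C^1(\R)\), the
fundamental theorem of calculus gives
\begin{equation}\label{eq:stein}
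\E[\eps_if(S)]=a_i\,\E f'(R_i+a_iU),
\qquad
\E[Sf(S)]=\sum_i a_i^2\,\E f'(R_i+a_iU).
\end{equation}
This is \cite[Lemma 4]{BMNO}, and is an instance of the zero-bias coupling of
\cite{GoldsteinReinert}.

\subsection{The gradient at the largest coefficient}

\begin{proof}[Proof of Theorem~\ref{thm:truncation}, assuming
Theorem~\ref{thm:quotient}]
Let \(a\in(0,\infty)^N\) be non-flat, with \(a_1=\max_i a_i\), and put \(S=S(a)\).
For \(s\ge2\), set
\[
g_i(s)\defeq\frac{\partial}{\partial a_i}\log\norm{S(a)}_s
=\frac{\E[\eps_iS\abs S^{s-2}]}{\E\abs S^s}>0.
\]
Homogeneity gives \(\sum_i a_ig_i(s)=1\), that is,
\begin{equation}\label{eq:euler}
\frac1{g_1(s)}=\sum_{j=1}^N a_j\,\frac{g_j(s)}{g_1(s)}.
\end{equation}
If \(a_j=a_1\), then \(g_j(s)=g_1(s)\).  If \(a_j<a_1\), take
\[
R=\sum_{i\ne1,j}a_i\eps_i,\qquad u=a_1+a_j,\qquad v=a_1-a_j.
\]
Averaging over \(\eps_1\) and \(\eps_j\) yields
\begin{equation}\label{eq:gradient-ratio}
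\frac{g_j(s)}{g_1(s)}
=\frac{J_s(u)-J_s(v)}{J_s(u)+J_s(v)}
=\frac{uQ(s-2)-v}{uQ(s-2)+v},
\end{equation}
which is a strictly increasing function of \(Q(s-2)\).  The coefficients of \(R\)
are at most \(a_1=(u+v)/2\).  By Theorem~\ref{thm:quotient}(ii), the quantity
\eqref{eq:gradient-ratio} is strictly larger at \(s=p\) than at \(s=q\).  Hence
\eqref{eq:euler} gives \(g_1(p)<g_1(q)\), or
\[
\frac{\partial}{\partial a_1}\log\rho_{p,q}(a)<0.
\]

Apply this to \(a\wedge\tau\) with \(\min_i a_i<\tau<\max_i a_i\).  Except at
finitely many \(\tau\), the derivative of the continuous function
\(\log\rho_{p,q}(a\wedge\tau)\) is the sum of the partial derivatives at the largest
coordinates.  It is therefore negative, which proves the first assertion.

In particular, \(\rho_{p,q}(\tau,\ldots,\tau,1)\), with \(N\) coordinates equal to
\(\tau\), is strictly decreasing on \([1,\infty)\).  Its value at \(\tau=1\) is
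\(\norm{S_{N+1}}_p/\norm{S_{N+1}}_q\), and its limit at infinity is
\(\norm{S_N}_p/\norm{S_N}_q\).  This proves the second assertion.
\end{proof}

\section{An induction in the exponent for
\texorpdfstring{$r\ge12/5$}{r >= 12/5}}\label{sec:induction}

For a bounded random variable \(X\) that is not almost surely zero, define
\[
L_X(r)\defeq\frac{\mathrm d}{\mathrm dr}\log\E\abs X^r
=\frac{\E[\abs X^r\log\abs X]}{\E\abs X^r},\qquad r>0.
\]
The function \(L_X\) is nondecreasing, and \(L_{\lambda X}=L_X+\log\lambda\) for
\(\lambda>0\).  Put
\[
\kappa(t)\defeq\frac1{t+1}+\frac1{t+2}.
\]
We will show that the following statement holds for every \(t\ge2/5\):
\begin{equation}\tag{$\mathrm P_t$}
L_S(t+2)-L_S(t)<\kappa(t)
\quad\text{for every nonzero finite Rademacher sum }S.
\end{equation}
For a Gaussian variable, the left-hand side equals \(1/(t+1)\).  Thus
\((\mathrm P_t)\) has some room, and it can be verified on an initial interval by
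estimates that are not sharp.

\subsection{The Wronskian step}

\begin{lemma}\label{lem:wronskian}
Let \(t>0\) and \(r=t+2\), and assume \((\mathrm P_t)\).  Then, for every finite
Rademacher sum \(R\), the function \(c\mapsto L_{R+cU}(r)\) is strictly increasing on
\((0,\infty)\).  Moreover, \((\mathrm P_{t+2})\) holds.
\end{lemma}

\begin{proof}
Put
\[
M(c)=\E\abs{R+c}^r,\qquad
\dot M(c)=\E\bigl[\abs{R+c}^r\log\abs{R+c}\bigr],\qquad
\ell(c)=\frac{\dot M(c)}{M(c)}=L_{R+c\eps}(r),
\]
where \(\eps\) is independent of \(R\).  We first show that \(\ell\) is strictly
increasing on \((0,\infty)\).  If \(R=0\), then \(\ell(c)=\log c\).  Otherwise,
\(M\) and \(\dot M\) are even \(C^2\) functions, because \(r>2\), and
\(M''(c)=r(r-1)\E\abs{R+c}^t>0\).  Differentiating this formula in \(r\) gives
\[
\frac{\dot M''(c)}{M''(c)}=\kappa(t)+L_{R+c\eps}(t).
\]
The Wronskian \(M\dot M'-\dot MM'\) vanishes at \(0\), and its derivative is
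\[
M\dot M''-\dot MM''
=MM''\bigl(\kappa(t)+L_{R+c\eps}(t)-L_{R+c\eps}(t+2)\bigr)>0
\]
by \((\mathrm P_t)\).  Hence \(\ell'>0\) on \((0,\infty)\).

Now
\[
L_{R+cU}(r)=\frac{\int_0^c\ell(x)M(x)\dd x}{\int_0^cM(x)\dd x}
\]
is a running weighted average of a strictly increasing function.  It is therefore
strictly increasing, and
\begin{equation}\label{eq:U-versus-sign}
L_{R+cU}(r)<L_{R+c\eps}(r),\qquad c>0.
\end{equation}

Let \(S=S(a)\), where we may assume that all \(a_i\) are positive.  By
\eqref{eq:stein},
\[
\E\abs S^{r+2}=(r+1)\sum_i a_i^2\,\E\abs{R_i+a_iU}^r.
\]
Logarithmic differentiation in \(r\) shows that \(L_S(r+2)-1/(r+1)\) is a convex
combination of the numbers \(L_{R_i+a_iU}(r)\).  Each of them is smaller than
\(L_S(r)\), by \eqref{eq:U-versus-sign}.  Thus
\(L_S(r+2)-L_S(r)<1/(r+1)<\kappa(r)\).
\end{proof}

It remains to prove \((\mathrm P_t)\) for \(2/5\le t\le12/5\).

\subsection{The interval \texorpdfstring{$2/5\le t\le1$}{2/5 <= t <= 1}}

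Let \(X=\sum_i a_i\eps_i\), where \(\sum_i\abs{a_i}<\infty\) and \(\E X^2=1\).
Haagerup's theorem \cite{Haagerup} states that
\begin{equation}\label{eq:haagerup}
\E\abs X^r\ge\min\{2^{r/2-1},\mu_r\}\quad(0<r\le2),
\qquad
\E\abs X^r\le\mu_r\quad(r\ge2).
\end{equation}
It passes from finite sums to such series by dominated convergence.  We allow
series because \(U\) has the law of \(\sum_{k\ge1}2^{-k}\eps_k\).  The following
lemma, proved in Appendix~\ref{app:midpoint}, turns moment bounds into bounds on
logarithmic derivatives.

\begin{lemma}[Midpoint estimate]\label{lem:midpoint}
Let \(V\ge0\) satisfy \(0<\E V^2\le k(\E V)^2<\infty\), where \(1\le k\le3\).  Then
\[
\frac{\E[\sqrt V\log V]}{\E\sqrt V}\ge\log\E V-\frac{k-1}{32}.
\]
\end{lemma}

\begin{lemma}\label{lem:slopes}
For \(X\) as above, \(0<r\le2\), and \(0<t\le1\),
\begin{align}
\E\abs X^r&\ge e^{-0.365(2-r)},\label{eq:low-moment}\\
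L_X(t)&\ge0.365-0.397/t,\label{eq:slope-lower}\\
L_X(t+2)&\le0.4+0.24t.\label{eq:slope-upper}
\end{align}
\end{lemma}

\begin{proof}
Since \(\mu_r=2^{r/2}\Gamma((r+1)/2)/\sqrt\pi\), the function \(\log\mu_r\) is convex
and has a decreasing second derivative.  At \(r=2\) it vanishes, and its first two
derivatives are
\[
1-\frac{\gamma_E+\log2}2<0.365,\qquad\frac{\pi^2}8-1<0.234,
\]
where \(\gamma_E\) is Euler's constant.  Together with \(\frac12\log2<0.365\) and
\eqref{eq:haagerup}, this gives \eqref{eq:low-moment}.  It also gives
\(\log\mu_{2+2t}\le2t(0.365+0.234t)\).

Write \(m_r=\E\abs X^r\).  The quotient \(m_{4t}/m_{2t}^2\) is nondecreasing in
\(t\), because \(L_X\) is nondecreasing.  It is therefore at most \(m_4\le3\).
Lemma~\ref{lem:midpoint} with \(V=\abs X^{2t}\) yields
\[
2tL_X(t)\ge\log m_{2t}-\tfrac1{16}\ge-0.73(1-t)-\tfrac1{16},
\]
and \eqref{eq:slope-lower} follows.

For \eqref{eq:slope-upper}, take \(V=\abs X^{-2t}\) under the probability measure
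with density \(\abs X^{2+2t}/m_{2+2t}\).  Its mean is \(1/m_{2+2t}\).  Its second
moment is at most \(1/m_{2+2t}\), because \(0\le2-2t\le2\).  By convexity,
\(m_{2+2t}\le\mu_{2+2t}\le1+2t\), so we may take \(k=1+2t\) in
Lemma~\ref{lem:midpoint}.  This gives
\[
2tL_X(t+2)\le\log\mu_{2+2t}+\frac{2t}{32}\le2t(0.4+0.24t).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:base-low}
The statement \((\mathrm P_t)\) holds for \(2/5\le t\le1\).
\end{proposition}

\begin{proof}
Normalize \(\E S^2=1\).  By \eqref{eq:slope-lower} and \eqref{eq:slope-upper}, it
suffices to check that
\[
\frac t{t+1}+\frac t{t+2}-0.035t-0.24t^2>0.397.
\]
The left-hand side is concave.  It exceeds \(0.399\) at \(t=2/5\) and \(0.55\) at
\(t=1\).
\end{proof}

\subsection{The interval \texorpdfstring{$1\le t\le12/5$}{1 <= t <= 12/5}}

Let \(h\) be convex and put \(H(x)=\int_0^xh\).  The Hermite--Hadamard inequality
gives \(\E h(R_i+a_iU)\le\E h(S)\), so \eqref{eq:stein} implies
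\begin{equation}\label{eq:convex-stein}
\E[SH(S)]\le\E S^2\;\E h(S).
\end{equation}
This argument is used for power functions in \cite{GaoQian} and \cite{TangTkocz}.
We apply it to the convex envelope of \(\abs x^t\log\abs x\).  The resulting error
is described by
\[
E_t(x)\defeq
\begin{cases}
x^2\bigl(-t\log x-\frac1{t+1}\bigr),&0<x\le e^{-1/t},\\[2pt]
\frac t{t+1}\,e^{-1-1/t}\,x^{1-t},&x\ge e^{-1/t}.
\end{cases}
\]

\begin{lemma}\label{lem:envelope-error}
For \(1\le t\le12/5\) and \(x>0\), we have \((t+2)E_t(x)<x^2-3.4\log x\).
\end{lemma}

The proof is in Appendix~\ref{app:envelope}.

\begin{proposition}\label{prop:base-high}
The statement \((\mathrm P_t)\) holds for \(1\le t\le12/5\).
\end{proposition}

\begin{proof}
Rescale \(S\) so that \(L_S(t)=0\).  Put
\[
g(x)=\abs x^t\log\abs x,\qquad x_1=e^{-1/t},\qquad
h(x)=g(\max\{\abs x,x_1\}),\qquad\psi=g-h.
\]
Then \(\E g(S)=0\).  The derivative \(g'(x)=x^{t-1}(t\log x+1)\) is negative on
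\((0,x_1)\).  Since \(t\ge1\), it is nonnegative and increasing on \([x_1,\infty)\).
Hence \(h\) is convex and \(\psi\) is a nonincreasing function of \(\abs x\).  By
\eqref{eq:convex-stein} and Chebyshev's association inequality,
\begin{equation}\label{eq:association}
\E[SH(S)]\le-\E S^2\,\E\psi(S)\le-\E[S^2\psi(S)].
\end{equation}
For \(x>0\),
\begin{gather*}
xh(x)-H(x)=\int_0^xyg'(y)\dd y-\int_0^{\min\{x,x_1\}}yg'(y)\dd y,\\
\int_0^xyg'(y)\dd y=\frac{x^{t+1}}{t+1}\Bigl(t\log x+\frac1{t+1}\Bigr).
\end{gather*}
It follows that
\[
(t+1)\bigl(xH(x)+x^2\psi(x)\bigr)
=x^{t+2}\Bigl(\log x-\frac1{t+1}\Bigr)-x^tE_t(x).
\]
Both sides tend to zero at the origin.  Insert this into \eqref{eq:association}, and
use Lemma~\ref{lem:envelope-error} together with \(\E g(S)=0\):
\[
\E\Bigl[\abs S^{t+2}\Bigl(\log\abs S-\frac1{t+1}\Bigr)\Bigr]
\le\E\bigl[\abs S^tE_t(\abs S)\bigr]
<\frac{\E\abs S^{t+2}}{t+2}.
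\]
This says that \(L_S(t+2)<\kappa(t)\).
\end{proof}

\begin{proposition}\label{prop:large-r}
For every finite Rademacher sum \(R\) and all \(u>v>0\), the function \(Q\) is
strictly increasing on \([12/5,\infty)\).
\end{proposition}

\begin{proof}
Propositions~\ref{prop:base-low} and~\ref{prop:base-high} give \((\mathrm P_t)\) on
\([2/5,12/5]\), and Lemma~\ref{lem:wronskian} extends it to all \(t\ge2/5\).  By the
same lemma, \((\log Q)'(r)=L_{R+uU}(r)-L_{R+vU}(r)>0\) for \(r\ge12/5\).
\end{proof}

\section{A smoothing argument for
\texorpdfstring{$1\le r\le12/5$}{1 <= r <= 12/5}}\label{sec:smoothing}

We now impose the condition in Theorem~\ref{thm:quotient}(ii).  After scaling, we
may assume throughout this section that
\[
u=1+b,\qquad v=1-b,\qquad0<b<1,\qquad\abs{d_i}\le1.
\]
Put \(\sigma^2=\E R^2\) and \(s=(\sigma^2+1/3)^{1/2}\).

\subsection{The smoothing identity}

If \(f'\) is locally absolutely continuous, integration by parts gives
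\[
\frac{\mathrm d}{\mathrm dc}\E f(cU)=\frac12\int_{-1}^1zf'(cz)\dd z
=\frac14\int_\R\Bigl(1-\frac{y^2}{c^2}\Bigr)_+f''(y)\dd y.
\]
Therefore \(\E f(uU)-\E f(vU)=\frac{2b}3\E f''(W)\), where \(W\) has the probability
density
\[
w(y)\defeq\frac3{8b}\int_{1-b}^{1+b}\Bigl(1-\frac{y^2}{c^2}\Bigr)_+\dd c.
\]
Take \(W\) independent of \(R\), and set
\[
X\defeq R+vU,\qquad Y\defeq R+W,\qquad Z\defeq\abs Y/s.
\]
Note that \(\norm X_2\le s\).  Conditioning on \(R\) and taking
\(f(y)=\abs{R+y}^r\), we obtain
\begin{equation}\label{eq:smoothing}
Q(r)-1=\frac{2b}3\,r(r-1)\,\frac{\E\abs Y^{r-2}}{\E\abs X^r},\qquad r>1.
\end{equation}
To control the numerator for \(r\) near or below \(2\), we must limit the mass of
\(Y\) near the origin.

\subsection{A density bound}

\begin{lemma}\label{lem:Z}
The variable \(Z\) has a density bounded by \(K\defeq3\sqrt3/4\), and
\[
\E Z^2\ge\frac35,\qquad\E Z^4\le3(\E Z^2)^2.
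\]
\end{lemma}

\begin{proof}
Direct integration gives
\[
\E W^2=\frac{1+b^2}5,\qquad
\E W^4=\frac{3+10b^2+3b^4}{35}\le\frac{4(1+b^2)^2}{35}\le3(\E W^2)^2.
\]
Since \(\E R^4\le3\sigma^4\) and \((\sigma^2+1/5)/(\sigma^2+1/3)\ge3/5\), both moment
bounds follow.

For the density we use a majorant with compactly supported Fourier transform, as in
Esseen's concentration inequality \cite{Esseen}.  With \(\sinc x=\sin x/x\),
Appendix~\ref{app:majorant} shows that
\begin{equation}\label{eq:majorant}
w(y)\le\frac34\sinc^2\frac{\pi y}2
=\frac3{2\pi}\int_0^\pi\Bigl(1-\frac\xi\pi\Bigr)\cos(\xi y)\dd\xi.
\end{equation}
For \(0\le\xi\le\pi\) and \(\abs{d_i}\le1\), the distance from \(d_i\xi\) to
\(\pi\mathbb Z\) is at least \(\abs{d_i}\min\{\xi,\pi-\xi\}\).  Since
\(\cos x\le e^{-x^2/2}\) on \([0,\pi/2]\),
\[
\bigl\lvert\E e^{\mathrm i\xi R}\bigr\rvert=\prod_i\abs{\cos(d_i\xi)}
\le\exp\bigl(-\tfrac12\sigma^2\min\{\xi,\pi-\xi\}^2\bigr).
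\]
The weights \(1-\xi/\pi\) at \(\xi\) and at \(\pi-\xi\) add up to one.  Thus the
density \(2s\,\E w(sz-R)\) of \(Z\) is at most
\[
K_\sigma\defeq\frac{3s}\pi\int_0^{\pi/2}e^{-\sigma^2\xi^2/2}\dd\xi.
\]
If \(\sigma=0\), then \(K_\sigma=\sqrt3/2<K\).  Otherwise, write the square of the
integral as an integral over \([0,\pi/2]^2\).  The integrand is radially decreasing,
so the value increases if the square is replaced by the quarter disc of the same
area, whose radius is \(\sqrt\pi\).  With \(y=\pi\sigma^2/2\) and \(z=e^{-y/2}\),
this gives
\[
K_\sigma^2\le\frac9{2\pi}\Bigl(1-e^{-y}+\frac\pi6\cdot\frac{1-e^{-y}}y\Bigr)
\le\frac9{2\pi}\Bigl(1-z^2+\frac{1+4z+z^2}{11}\Bigr)
\le\frac9{2\pi}\cdot\frac{62}{55}<\frac{27}{16}=K^2.
\]
The second inequality uses \(\pi/36<1/11\) and the bound \eqref{eq:simpson} for the
logarithmic mean.
\end{proof}

\subsection{A comparison law}

Put \(\alpha=1/\sqrt3\) and \(\beta=\sqrt{31/15}\).  Let \(Z_0\) have density \(K\) on
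\([0,\alpha]\), which accounts for mass \(3/4\), and an atom of mass \(1/4\) at
\(\beta\).  Then
\begin{equation}\label{eq:Z0-moments}
\E Z_0^2=\frac35,\qquad\E Z_0^4=\frac{244}{225}>3\Bigl(\frac35\Bigr)^2.
\end{equation}
We compare \(Z\) with \(Z_0\) by the classical interpolation method for moment
problems; see \cite{KarlinStudden}.

\begin{lemma}\label{lem:comparison}
Let \(F\in C^3(0,\infty)\) satisfy \(F'\ge0\), \(F''\le0\), and \(F'''\ge0\) on
\([\alpha^2,\infty)\), and suppose that \(F(z^2)\) is integrable on \((0,\alpha)\).
Let \(P\) be the polynomial of degree at most two such that \(P=F\) at \(\alpha^2\)
and \(\beta^2\), and \(P'=F'\) at \(\beta^2\).  Then \(P\) is concave, \(P\) is
nondecreasing on \([0,\beta^2]\), and
\[
\E F(Z^2)\ge\E F(Z_0^2)-K\int_0^\alpha(F-P)_+(z^2)\dd z.
\]
\end{lemma}

\begin{proof}
The quadratic coefficient of \(P\) is a second divided difference of \(F\), so it is
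nonpositive.  Since \(P'(\beta^2)\ge0\), the first two assertions follow.  The
remainder formula
\begin{equation}\label{eq:remainder}
F(x)-P(x)=F[\alpha^2,\beta^2,\beta^2,x]\,(x-\alpha^2)(x-\beta^2)^2,
\end{equation}
in which the first factor is a third divided difference, shows that \(P\le F\) on
\([\alpha^2,\infty)\).

Let \(\bar P(x)=\max_{[0,x]}P\).  This function is nondecreasing and equals \(P\) on
\([0,\beta^2]\).  It is at most \(F\) on \([\alpha^2,\infty)\), because \(F\) is
nondecreasing there.  Put \(\lambda=3/(5\E Z^2)\le1\).  By Lemma~\ref{lem:Z} and
\eqref{eq:Z0-moments}, \(\lambda Z^2\) has the same mean as \(Z_0^2\) and a smaller
second moment.  Hence
\[
\E\bar P(Z^2)\ge\E P(\lambda Z^2)\ge\E P(Z_0^2)
=\E F(Z_0^2)+K\int_0^\alpha(P-F)(z^2)\dd z.
\]
On the other hand, the density bound gives
\[
\E\bar P(Z^2)-\E F(Z^2)\le K\int_0^\alpha(P-F)_+(z^2)\dd z.
\]
Subtracting proves the lemma.
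\end{proof}

In Appendix~\ref{app:comparison} we apply this lemma to negative powers and to
powers multiplied by a logarithm.  The outcome is as follows.

\begin{lemma}\label{lem:Z-estimates}
We have
\begin{align}
\Bigl(1-\frac\eta2\Bigr)(1-\eta)\,e^{0.365\eta}\,\E Z^{-\eta}&\le1-0.009\eta,
&&0<\eta<1,\label{eq:Z-negative}\\
L_Z(t)+\kappa(t)&>0.4+0.24t,&&0<t\le2/5.\label{eq:Z-slope}
\end{align}
\end{lemma}

\subsection{Proof of the quotient theorem}

\begin{proof}[Proof of Theorem~\ref{thm:quotient}]
We must prove \eqref{eq:Q-goal}.  In case (i), this is
Proposition~\ref{prop:large-r}.  In case (ii), use the normalization of this
section.  Lemma~\ref{lem:slopes} applies to \(X/\norm X_2\), and \(\norm X_2\le s\).

For \(r=t+2\) with \(0<t\le2/5\), equations \eqref{eq:smoothing},
\eqref{eq:slope-upper}, and \eqref{eq:Z-slope} give
\[
\frac{\mathrm d}{\mathrm dr}\log\bigl(Q(r)-1\bigr)
=\kappa(t)+L_Y(t)-L_X(t+2)
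\ge\kappa(t)+L_Z(t)-0.4-0.24t>0.
\]
Together with Proposition~\ref{prop:large-r}, this shows that \(Q\) is strictly
increasing on \([2,\infty)\).  That settles the case \(q\ge4\).

For \(r=2-\eta\) with \(0<\eta<1\), equations \eqref{eq:smoothing},
\eqref{eq:low-moment}, and \eqref{eq:Z-negative} give
\[
\frac{Q(r)-1}{Q(2)-1}
=\Bigl(1-\frac\eta2\Bigr)(1-\eta)\,\E\abs Y^{-\eta}\,
\frac{\E X^2}{\E\abs X^{2-\eta}}
\le(1-0.009\eta)\Bigl(\frac{\norm X_2}s\Bigr)^\eta\le1-0.009\eta.
\]
Since \(Q\) is continuous at \(1\), we get \(Q(r)<Q(2)\) for \(1\le r<2\).  Also
\(Q(0)=1<Q(2)\).  Thus \(Q(q-2)<Q(2)\le Q(p-2)\) when \(q=2\) or \(3\le q<4\).
\end{proof}

\begin{remark}\label{rem:condition}
Let \(R=\eps_1+\eps_2\) and \(3\le q<4\le p\).  As \(c\downarrow0\), we have
\(J_q(c)=Ac+\frac12c^{q-1}+O(c^3)\) and \(J_p(c)=Bc+O(c^3)\), with \(A,B>0\).  The
quotient \(J_p/J_q\) initially falls below its limit at the origin, so
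\eqref{eq:quotient} fails for some small \(u>v>0\).
\end{remark}

\section{The lattice obstruction}\label{sec:lattice}

\subsection{Moments of flat sums}

Write
\[
m_s(N)\defeq\E\bigl\lvert S_N/\sqrt N\bigr\rvert^s,\qquad
k_s\defeq\frac2\pi\,\Gamma(s+1)\sin\frac{\pi s}2.
\]
We use the Fourier representation of moments, as in \cite{Haagerup}.

\begin{lemma}\label{lem:lattice}
Let \(s\in(0,4)\setminus\{2\}\).  As \(N\to\infty\),
\[
m_s(N)=\mu_s\Bigl(1-\frac{s(s-2)}{12N}\Bigr)
-\frac{k_s\sqrt{2\pi}}{N^{(s+1)/2}}
\Bigl(\sum_{j\ge1}\frac{(-1)^{jN}}{(j\pi)^{s+1}}+o(1)\Bigr)+O(N^{-2}).
\]
\end{lemma}

\begin{proof}
The identity
\begin{equation}\label{eq:fourier}
\abs x^s=k_s\int_0^\infty
\Bigl(1-\mathbf 1_{\{s>2\}}\frac{x^2\xi^2}2-\cos(x\xi)\Bigr)\xi^{-s-1}\dd\xi
\end{equation}
gives
\[
m_s(N)-\mu_s=-k_s\int_0^\infty
\bigl(\cos^N(\xi/\sqrt N)-e^{-\xi^2/2}\bigr)\xi^{-s-1}\dd\xi.
\]
Uniformly for \(0\le\xi\le\sqrt N\),
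\[
\cos^N(\xi/\sqrt N)
=e^{-\xi^2/2}\Bigl(1-\frac{\xi^4}{12N}+O\Bigl(\frac{\xi^6+\xi^8}{N^2}\Bigr)\Bigr).
\]
Applying \eqref{eq:fourier} to \(\sqrt\tau\,G\) and differentiating twice at
\(\tau=1\) gives
\[
k_s\int_0^\infty\xi^{3-s}e^{-\xi^2/2}\dd\xi=-s(s-2)\mu_s.
\]
This accounts for the term of order \(1/N\), with error \(O(N^{-2})\).  The Gaussian
integral over \([\sqrt N,\infty)\) and the cosine integral over
\([\sqrt N,\pi\sqrt N/2]\) are exponentially small.  The rest of the cosine integral
equals
\[
N^{-s/2}\sum_{j\ge1}(-1)^{jN}\int_{-\pi/2}^{\pi/2}
\frac{\cos^N\theta}{(j\pi+\theta)^{s+1}}\dd\theta.
\]
The measures \(\sqrt N\cos^N\theta\dd\theta\) on \([-\pi/2,\pi/2]\) converge weakly to
\(\sqrt{2\pi}\,\delta_0\), and dominated convergence in \(j\) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:smooth-increment}
For \(p\ge4\), we have \(m_p(N)-m_p(N-1)=O(N^{-2})\).
\end{lemma}

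\begin{proof}
For \(0\le y\le1/N\), let \(S=S(a)\) have \(a_N^2=y\) and \(a_i^2=(1-y)/(N-1)\) for
\(i<N\).  The endpoint values of \(\E\abs S^p\) are \(m_p(N-1)\) and \(m_p(N)\).  By
\eqref{eq:stein},
\[
\frac{\mathrm d}{\mathrm dy}\E\abs S^p
=\frac{p(p-1)}2\bigl(\E\abs{R_N+a_NU}^{p-2}-\E\abs{R_1+a_1U}^{p-2}\bigr).
\]
The function \(\abs x^{p-2}\) is \(C^2\), and the moments of \(R_i\) are bounded
uniformly in \(N\).  Taylor expansion about \(R_i\) therefore gives
\(\E\abs{R_i+a_iU}^{p-2}=\E\abs S^{p-2}+O(a_i^2)\).  Hence the derivative is
\(O(1/N)\) on an interval of length \(1/N\).
\end{proof}

\subsection{Proofs of the main theorem and of the endpoint counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \((p,q)\) is admissible, and let \(a\in\R^N\) have exactly \(k\ge1\)
nonzero coordinates.  Discard the zeros and absorb the signs into the \(\eps_i\).
Theorem~\ref{thm:truncation} gives
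\[
\rho_{p,q}(a)\le\frac{\norm{S_k}_p}{\norm{S_k}_q}\le\frac{\norm{S_N}_p}{\norm{S_N}_q}.
\]
The first inequality is strict unless the nonzero coordinates have equal moduli, and
the second is strict unless \(k=N\).  This proves \eqref{eq:main} and the uniqueness
assertion.

Now let \(q\in(0,3)\setminus\{2\}\).  Since \((q+1)/2<2\), Lemma~\ref{lem:lattice}
gives
\[
m_q(N)-m_q(N-1)=\frac{(-1)^{N+1}k_q}{N^{(q+1)/2}}
\Bigl(2\sqrt{2\pi}\sum_{j\ \mathrm{odd}}(j\pi)^{-q-1}+o(1)\Bigr).
\]
The leading term is positive if \(q<2\) and \(N\) is odd, or if \(2<q<3\) and \(N\) is
even.  By Lemma~\ref{lem:smooth-increment}, it has larger order than the increment of
\(m_p\).  For all large \(N\) of the stated parity, it follows that
\[
\frac{\norm{S_N}_p}{\norm{S_N}_q}<\frac{\norm{S_{N-1}}_p}{\norm{S_{N-1}}_q}
\le C_{p,q,N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seven-halves}]
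Consider \(a=(x,1,\ldots,1)\in\R^N\) with \(x>1\).  In \eqref{eq:gradient-ratio} we
then have \(R=S_{N-2}\), \(u=x+1\), and \(v=x-1\).  Since \(2U\) has the law of
\(\eps+U\), identity \eqref{eq:stein} shows that, for \(s\ge3\),
\[
T_s\defeq\lim_{x\downarrow1}Q(s-2)
=\frac{\E\abs{S_N}^s}{N(s-1)\E\abs{S_{N-2}}^{s-2}}
=\Bigl(\frac N{N-2}\Bigr)^{(s-2)/2}\frac{m_s(N)}{(s-1)m_{s-2}(N-2)}.
\]
For \(3<p<4\), the lattice terms of \(m_p\) and \(m_{p-2}\) in
Lemma~\ref{lem:lattice} are \(o(1/N)\).  For even \(N\), the lattice term of
\(m_1(N-2)\) is \(-\mu_1/(3N)+o(1/N)\).  Using \(\mu_s=(s-1)\mu_{s-2}\), we find that,
along even \(N\),
\[
T_p=1+\frac{2(p-2)}{3N}+o(N^{-1}),\qquad T_3=1+\frac1N+o(N^{-1}).
\]
If \(p<7/2\) and \(N\) is large and even, then \(Q(p-2)<Q(1)\) for all \(x\) close to
\(1\).  Equations \eqref{eq:euler} and \eqref{eq:gradient-ratio} now give
\(g_1(p)>g_1(3)\).  Thus \(\rho_{p,3}(x,1,\ldots,1)\) is strictly increasing
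immediately to the right of \(x=1\).
\end{proof}

\section{Concluding perspective}

Two effects compete when a term is added to a flat sum.  The approach to the
Gaussian law changes the normalized moments by \(O(N^{-2})\).  The change of parity
alters the \(q\)-th moment by a quantity of order \(N^{-(q+1)/2}\), with a coefficient
that vanishes at \(q=2\).  Theorem~\ref{thm:main} shows that, for \(p\ge4\), the second
effect is the only obstruction: whenever it is not of larger order than the first,
the flat vector is optimal in all dimensions, small as well as large.

We have not settled the region \(3\le q<p<4\).  By
Proposition~\ref{prop:seven-halves}, formula \eqref{eq:main} fails in part of it.  The
infimum of the numbers \(p_0\) such that \eqref{eq:main} holds for all \(p\ge p_0\),
\(3\le q<p\), and \(N\ge1\) therefore lies in \([7/2,4]\), and we do not know its value.

\appendix
\section{The scalar estimates}\label{app:scalar}

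\subsection{The midpoint estimate}\label{app:midpoint}

Simpson's rule overestimates the integral of a function with nonnegative fourth
derivative.  Hence
\begin{equation}\label{eq:simpson}
\frac{x-1}{\log x}=\int_0^1x^\theta\dd\theta\le\frac{1+4\sqrt x+x}6,\qquad x>0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:midpoint}]
We claim that
\begin{equation}\label{eq:sqrt-log}
\sqrt x\log x\ge(x-1)-\frac{(x-1)^2}{37},\qquad x\ge0.
\end{equation}
For \(x\le1\), Jensen's inequality \(\int_0^1x^\theta\dd\theta\ge\sqrt x\) gives
\(\sqrt x\log x\ge x-1\).  For \(x=(1+y)^2\) with \(y>0\), inequality
\eqref{eq:simpson} gives
\[
\sqrt x\log x\ge(x-1)-(x-1)^2\,\frac y{12+18y+8y^2+y^3}.
\]
The denominator is at least \((18+2\sqrt{96})y>37y\), which proves
\eqref{eq:sqrt-log}.

The assertion of the lemma is invariant under scaling of \(V\).  Put
\(\delta=(k-1)/32\le1/16\) and normalize \(\E V=1+\delta\).  Then
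\[
\E(V-1)^2\le\delta^2+32\delta(1+\delta)^2\le37\delta.
\]
By \eqref{eq:sqrt-log}, \(\E[\sqrt V\log V]\ge0\), while \(\log\E V-\delta\le0\).
\end{proof}

\subsection{The convex-envelope error}\label{app:envelope}

\begin{proof}[Proof of Lemma~\ref{lem:envelope-error}]
In the notation of Proposition~\ref{prop:base-high},
\[
x^{t-1}E_t(x)=(t+1)\int_0^{\min\{x,x_1\}}y\abs{g'(y)}\dd y
\]
is nondecreasing in \(x\).  Also, \(E_t\) is nonincreasing on \([x_1,\infty)\), and its
first branch is largest when \(-t\log x-1/(t+1)=t/2\).  These observations give
\begin{align}
(t+2)E_t(x)&\le\frac{t(t+2)}{t+1}\,e^{-1-1/t}\,x^{1-t}\le0.76\,x^{1-t},
\label{eq:E-first}\\
(t+2)E_t(x)&\le\frac{t(t+2)}2\exp\Bigl(-1-\frac2{t(t+1)}\Bigr)\le1.6.
\label{eq:E-second}
\end{align}
Indeed, both constants increase with \(t\), and at \(t=12/5\) they equal
\(0.753\ldots\) and \(1.520\ldots\).

For \(x\ge1\), use \eqref{eq:E-first} and
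\(x^2-3.4\log x\ge1.7(1-\log1.7)>0.79\).  For \(x=e^{-z}\) with \(z\ge0\), we have
\(x^2-3.4\log x\ge1+1.4z\).  If \(z\ge1/2\), this is at least \(1.7\), and
\eqref{eq:E-second} applies.  If \(z\le1/2\), then \eqref{eq:E-first} gives
\[
(t+2)E_t(x)\le0.76e^{1.4z}<1+1.4z.
\]
The last inequality follows by convexity from \(0.76<1\) and \(0.76e^{0.7}<1.7\).
\end{proof}

\subsection{The majorant of the smoothing density}\label{app:majorant}

We prove the inequality in \eqref{eq:majorant}.  The density \(w\) is even and
vanishes outside \([-2,2]\).  Moreover, \(\frac43w(y)\) is the average over
\(0<\theta<b\) of
\[
A(\theta)=\frac12\Bigl(1-\frac{y^2}{(1+\theta)^2}\Bigr)_+
+\frac12\Bigl(1-\frac{y^2}{(1-\theta)^2}\Bigr)_+.
\]

Let \(0\le y\le1\).  If the second term is positive, convexity of \(c\mapsto c^{-2}\)
gives
\[
A(\theta)\le1-y^2\le1-\frac{\pi^2y^2}{12}\le\sinc^2\frac{\pi y}2.
\]
Otherwise \(A(\theta)\le\frac12(1-y^2/4)\).  By the product formula for the sine,
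\(\sinc^2(\pi y/2)/(1-y^2/4)\) decreases on \([0,1]\), and its value at \(1\) is
\(16/(3\pi^2)>1/2\).  So \(A(\theta)\le\sinc^2(\pi y/2)\) in this case as well.

Let \(1\le y\le2\).  The second term vanishes and the first is nondecreasing in
\(\theta\).  Thus
\[
\frac43w(y)\le\frac12\int_1^2\Bigl(1-\frac{y^2}{c^2}\Bigr)_+\dd c
=\Bigl(1-\frac y2\Bigr)^2.
\]
With \(x=1-y/2\in[0,1/2]\), we have
\(\sin(\pi x)\ge\pi x(1-\pi^2x^2/6)\ge\pi x(1-x)\).  This is the required inequality
\(\sinc(\pi y/2)\ge1-y/2\).

\subsection{Calculations with the comparison law}\label{app:comparison}

Put \(D=\log(\beta/\alpha)=\frac12\log(31/5)\).  We use
\[
-0.55<\log\alpha<-0.549,\qquad\log\beta>0.362,\qquad D>0.912,
\]
and
\begin{equation}\label{eq:Z0-t}
\E Z_0^t=\frac{3\alpha^t}{4(t+1)}+\frac{\beta^t}4,\qquad t>-1.
\end{equation}

\begin{proof}[Proof of \eqref{eq:Z-negative}]
The function \(F(x)=-x^{-\eta/2}\) satisfies the sign conditions of
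Lemma~\ref{lem:comparison} on all of \((0,\infty)\).  By \eqref{eq:remainder},
\(F\le P\) on \((0,\alpha^2]\), so the lemma gives \(\E Z^{-\eta}\le\E Z_0^{-\eta}\).
By \eqref{eq:Z0-t},
\[
(1-\eta)e^{0.365\eta}\,\E Z_0^{-\eta}
\le\frac34e^{0.92\eta}+\frac14(1-\eta)e^{0.004\eta}
\le\frac34e^{0.92\eta}+\frac14-0.249\eta,
\]
where the concave second term has been bounded by its tangent at \(0\).  Compare the
power series of the right-hand side with
\((1-\eta/2)^{-1}=\sum_{k\ge0}2^{-k}\eta^k\).  Since \(1/k!\le2^{-k}\) for \(k\ge4\),
\[
\frac1{1-\eta/2}-\Bigl(\frac34e^{0.92\eta}+\frac14-0.249\eta\Bigr)
\ge\eta\,(0.059-0.068\eta+0.027\eta^2)\ge0.018\eta.
\]
Multiplication by \(1-\eta/2\ge1/2\) proves \eqref{eq:Z-negative}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:Z-slope}]
Fix \(0<t\le2/5\), and put
\[
\gamma=0.4+0.24t-\kappa(t),\qquad
\omega=\log\alpha-\gamma,\qquad
F(x)=x^{t/2}\bigl(\tfrac12\log x-\gamma\bigr).
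\]
We must show that \(\E F(Z^2)>0\).  The number \(\gamma\) increases with \(t\) and lies
in \([-1.1,-0.63]\), so \(0<\omega<1\).

\emph{The sign conditions.}
With \(\nu=t/2\le1/5\) and \(\zeta=\log x-2\gamma\),
\begin{align*}
2F'(x)&=x^{\nu-1}(\nu\zeta+1),\\
2F''(x)&=-x^{\nu-2}\bigl(\nu(1-\nu)\zeta+1-2\nu\bigr),\\
2F'''(x)&=x^{\nu-3}\bigl(\nu(1-\nu)(2-\nu)\zeta+3\nu^2-6\nu+2\bigr).
\end{align*}
Since \(\zeta>0\) on \([\alpha^2,\infty)\), the sign conditions of
Lemma~\ref{lem:comparison} hold strictly.

\emph{The main term.}
By \eqref{eq:Z0-t},
\[
L_{Z_0}(t)-\gamma
=\log\alpha+\frac1{t+2}+\frac{1+D(t+1)}{3e^{-Dt}+t+1}-0.4-0.24t.
\]
On \([0,2/5]\) we have \(1/(t+2)\ge\frac12-\frac t4+\frac{t^2}{10}\).  By convexity and
\(e^{-0.3648}<0.696\), we also have \(e^{-Dt}\le1-0.76t\).  Hence
\[
\frac{1+D(t+1)}{3e^{-Dt}+t+1}\ge\frac{1.912+0.912t}{4(1-0.32t)}
\ge0.478+0.38t+0.07t^2,
\]
and
\[
L_{Z_0}(t)-\gamma\ge0.028-0.11t+0.17t^2\ge0.028-\frac{0.11^2}{0.68}>0.01.
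\]
Since \(\E Z_0^t\ge\alpha^t/(t+1)\ge0.7\alpha^t\), it follows that
\begin{equation}\label{eq:main-term}
\E F(Z_0^2)=\E Z_0^t\,\bigl(L_{Z_0}(t)-\gamma\bigr)>0.007\alpha^t.
\end{equation}

\emph{The error term.}
Write \(P(x)=F(\alpha^2)+B(x-\alpha^2)-C(x-\alpha^2)^2\).  Since \(P\) is concave and
\(P'(\beta^2)\ge0\), we have \(0\le C\le15B/52\).  By \eqref{eq:remainder},
\(B\le F'(\alpha^2)\).  Now \(F(\alpha^2)=\alpha^t\omega\) and
\(\alpha^2F'(\alpha^2)=\frac12\alpha^t(1+t\omega)\).  Therefore, on \([0,\alpha^2]\),
\begin{equation}\label{eq:P-lower}
P\ge P(0)\ge\alpha^t\Bigl(\omega-\frac{57}{104}(1+t\omega)\Bigr)
\ge\alpha^t(0.78\omega-0.55).
\end{equation}
At \(x_*=e^{-10}\alpha^2\),
\[
F(x_*)=\alpha^te^{-5t}(\omega-5)<0.13\,\alpha^t(\omega-5)<P(x_*).
\]
The function \(F'''\) has exactly one positive zero, and it is simple.  By Rolle's
theorem, \(F-P\) has at most four positive zeros, counted with multiplicity.  Three of
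them are \(\alpha^2,\beta^2,\beta^2\).  Moreover, \(F-P\) is negative at \(x_*\) and, by
\eqref{eq:remainder}, immediately to the left of \(\alpha^2\).  A positive value in
between would produce two more zeros.  Thus \(F\le P\) on \([x_*,\alpha^2]\).

On \((0,x_*)\) we have \(F<0\), so \eqref{eq:P-lower} gives
\((F-P)_+\le0.55\alpha^t\).  Consequently,
\[
K\int_0^\alpha(F-P)_+(z^2)\dd z\le\frac34\,e^{-5}\cdot0.55\,\alpha^t<0.003\alpha^t.
\]
Lemma~\ref{lem:comparison} and \eqref{eq:main-term} now give \(\E F(Z^2)>0\).
\end{proof}

\end{document}
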